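# How closely can a fixed-wing aircraft hover with less thrust than weight?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the room an aircraft needs to stay aloft when its maximal thrust is just below its weight. We use the model of Kai, Hamel and Samson, with mass $m$, drag coefficient $c_0$ and lift coefficient $c_1$. The air is still, the attitude is a control input, and either the flight is balanced or the side force is a drag with a coefficient between the longitudinal and normal ones.

Altitude can be held at some thrust-to-weight ratio below one if and only if $3c_1>c_0$, whereas trim flight needs $2c_1>c_0$. When $3c_1>c_0$, no control keeps the aircraft in a ball of radius $r_*=3m/(2\sqrt{9c_1^2-c_0^2})$, and every periodic flight is longer than $4\pi r_*/3$. Both constants are sharp as the ratio tends to one. They are approached at attack angles near $90^\circ$, the first by circling and the second by swinging along a segment. Apart from an equality case, the lowest eigenvalue of a Schrödinger operator decides which horizontal closed paths can be followed periodically, at some ratio below one, with arbitrarily small altitude variations.

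## 1. Introduction

Small winged vehicles often have to wait in a confined place. A tail-sitter whose thrust equals its weight can do so by standing still. If a payload or a weak battery takes the thrust below the weight, the wing must carry the difference and the vehicle must move. One may expect that a small thrust deficit calls only for a small motion.

The classical analysis of this situation concerns steady turns and other *trim* trajectories [1]. Recent planning methods for confined terrain use circles, or minimum-extent periodic paths in wind, for a kinematic vehicle whose turning radius is given in advance [2,3]. Neither approach bounds what an aircraft can achieve by varying its speed, altitude and attack angle. Such variations can matter, since periodic control is known to improve on steady cruise in some fuel problems [4,5]. Aggressive tail-sitter manoeuvres can also be planned and flown [6].

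Kai, Hamel and Samson [7], building on [8], give a path following controller that is not confined to trim trajectories. It rests on an aerodynamic model defined at every attack angle. Their convergence analysis assumes that the calculated thrust is available, and they treat a thrust smaller than the weight as a practical issue. Their model allows one to ask: *which closed paths remain accessible with less thrust than weight, and how small can they be?* We are not aware of earlier work on this question over all manoeuvres.

The main contribution of this paper is an exact answer in the limit of a vanishing thrust deficit, together with lower bounds for every deficit. The assumptions are still air, a freely controlled attitude, and a condition on the side force that holds in every balanced flight. The room needed does not shrink to zero with the deficit. It tends to a length that depends only on the mass and the aerodynamic coefficients. Trim analysis gives neither this length nor the condition for staying aloft. Moreover, arbitrarily small altitude variations shorten the shortest closed flight by more than a third.

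The lower bounds come from a dissipation inequality in the sense of Willems [9]. It reduces the problem to the operator $-\frac49\frac{d^2}{ds^2}+\kappa^2$ on the flight path, where $\kappa$ is the curvature. Operators of this form were studied by Exner, Harrell and Loss [10], from whom we borrow the use of thin stadium-shaped curves. We need two estimates of the lowest eigenvalue. The estimate at given length follows from the ovals conjecture of Benguria and Loss [11], recently proved by Suragan [12]; we include a short proof of the weaker case needed here. The sharp estimate for curves inside a ball appears to be new. It is a weighted relative of Chakerian's inequality [13].

Section 2 presents the model and the assumptions. Section 3 treats trim and level flights first and then general flights, in four propositions and four theorems that are applied to segments and circles. Section 4 discusses stabilization, stall and wind. Section 5 gives numerical values, and Section 6 concludes. The proofs are in the appendices.

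## 2. Control model

### 2.1 Notation

- $\mathbf p$, $\mathbf v$, $\mathbf a$ are the position, velocity and acceleration of the center of mass, and $V=|\mathbf v|$.
- $\mathbf g=g\mathbf k_0$ is gravity, with $\mathbf k_0$ the downward unit vector. The altitude is $z=-\mathbf p\cdot\mathbf k_0$.
- $(\boldsymbol\imath,\boldsymbol\jmath,\mathbf k)$ is the body frame, and $v_1,v_2,v_3$ are the coordinates of $\mathbf v$ in it. A flight is *balanced* when $v_2\equiv0$.
- A *closed curve* $\mathcal C$ is smooth and parametrized by arclength $s$. It may cross itself. Its curvature is $\kappa\ge 0$, and a prime denotes $d/ds$ unless stated otherwise.
- $\oint$ denotes the integral over one period.

### 2.2 Aerodynamic forces

In still air the model of [7] reads
$$\mathbf F_a=-(c_0v_1\boldsymbol\imath+\bar c_0v_3\mathbf k)V+v_2\mathbf O(\mathbf v),\qquad \bar c_0=c_0+2c_1,\tag{1}$$
with $c_0,c_1>0$ and $|\mathbf O(\mathbf v)|/V$ bounded. For $\sigma\in[0,1)$ we set
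$$b_\sigma=\frac{2c_1}{m(1+\sigma)},\qquad \mu_\sigma=\frac{c_0}m+\sigma b_\sigma,\qquad \Lambda_\sigma=b_\sigma^2-\tfrac49\mu_\sigma^2.\tag{2}$$
Then $b_\sigma+\mu_\sigma=\bar c_0/m$, and $\Lambda_\sigma$ is strictly decreasing in $\sigma$.

### 2.3 Body dynamics

The motion obeys
$$m\mathbf a=m\mathbf g+\mathbf F_a+T\boldsymbol\imath.\tag{3}$$
The following assumptions hold throughout Section 3.

**H1.** There is no wind.

**H2.** $|T|\le\tau mg$ for a constant $\tau\in(0,1)$. We write $\bar\sigma=\sqrt{1-\tau^2}$.

**H3.** At each instant, $v_2\mathbf O(\mathbf v)=-c_2Vv_2\boldsymbol\jmath$ for some $c_2\in[c_0,\bar c_0]$, which may vary.

H3 holds in every balanced flight, whatever $\mathbf O$ is. It also holds at any sideslip for the disc-shaped model mentioned in [7], where $c_2=c_0$, and for the axisymmetric model, where $c_2=\bar c_0$.

A *$\tau$-flight* is a solution of (3) on $[0,\infty)$ that satisfies H1–H3, with measurable thrust and attitude. Since the attitude is unconstrained, our lower bounds hold for any attitude dynamics. A *$\tau$-circuit* is a $\tau$-flight with periodic position. Its length is the distance flown in one period. We omit $\tau$ when we mean "for some $\tau<1$".

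To construct flights we use the attitude formulas of [7]. Given a smooth motion, put
$$\mathbf Y=\mathbf a-\mathbf g+\mu_0V\mathbf v,\qquad \mathbf W=\mathbf Y+b_0V\mathbf v.$$
If $\mathbf v\times\mathbf W\ne\mathbf 0$, choose
$$\boldsymbol\imath=\frac{\mathbf W}{|\mathbf W|},\qquad \boldsymbol\jmath=\frac{\mathbf v\times\boldsymbol\imath}{|\mathbf v\times\boldsymbol\imath|},\qquad \mathbf k=\boldsymbol\imath\times\boldsymbol\jmath,\qquad T=m\,\mathbf Y\cdot\boldsymbol\imath.\tag{4}$$
Then $v_2=0$ and $\mathbf Y=(T/m)\boldsymbol\imath-b_0Vv_3\mathbf k$, which is (3). Hence
$$(T/m)^2=|\mathbf Y|^2-b_0^2V^2(V^2-v_1^2).\tag{5}$$
A circuit obtained in this way with $T>0$ is called *regular*. It is balanced, its speed never vanishes, and its thrust and angular velocity are smooth and periodic.

## 3. Confined flight

### 3.1 Objectives and useful relations

We look for the smallest ball in which a flight can remain, the shortest circuit, and the closed paths that a circuit can follow. When $3c_1>c_0$, that is when $\Lambda_0>0$, the answers involve
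$$r_*=\Lambda_0^{-1/2}=\frac{3m}{2\sqrt{9c_1^2-c_0^2}},\qquad L_*=\frac{4\pi}3r_*=\frac{2\pi m}{\sqrt{9c_1^2-c_0^2}}.\tag{6}$$
The first step eliminates the attitude.

**Proposition 1.** *Along a $\tau$-flight, $V$ and $|\mathbf a|$ are bounded. Let $0\le\sigma<\bar\sigma$, $b=b_\sigma$, $\mu=\mu_\sigma$ and $\delta=g^2\big(1-\tau^2/(1-\sigma^2)\big)>0$. Then, almost everywhere,*
$$2g(\ddot z+\mu V\dot z)+|\mathbf a+\mu V\mathbf v|^2+\delta\le b^2V^4.\tag{7}$$

### 3.2 Trim and level flights

The next proposition provides the points of comparison. The only property of trim flights used in its necessary conditions is that $V$ and $\dot z$ are constant.

**Proposition 2.**

1. *If $b_{\bar\sigma}>\mu_{\bar\sigma}$, some steady horizontal turn of radius $(b_{\bar\sigma}^2-\mu_{\bar\sigma}^2)^{-1/2}$ is a regular $\tau$-circuit.*
2. *A trim flight with $\dot z\ge0$ exists for some $\tau<1$ if and only if $2c_1>c_0$.*
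3. *Some circuit runs exactly along a given horizontal closed curve of length $\ell$ if and only if*
$$\max\kappa<b_0\qquad\text{and}\qquad\oint\sqrt{b_0^2-\kappa^2}\,ds>\mu_0\ell.$$
*In that case $2c_1>c_0$ and $\ell>2\pi r_{\rm trim}$, where $r_{\rm trim}=m/\sqrt{4c_1^2-c_0^2}$.*

At constant altitude the aircraft thus obeys a pointwise curvature bound, and steady circles approach the least possible length. Both facts fail once the altitude may vary.

### 3.3 General flights

#### 3.3.1 A dissipation inequality

We multiply (7) by a weight $\rho$ that turns the vertical terms into a time derivative. With the notation of Proposition 1, let
$$\dot\rho=\mu V\rho-1,\qquad U=\frac1{\mu\rho},\qquad \mathbf e=\mathbf a+\frac{\dot\rho}{3\rho}\mathbf v.\tag{8}$$

**Proposition 3.** *Along a $\tau$-flight, and for $0\le\sigma<\bar\sigma$, the equation for $\rho$ has a solution that stays between two positive constants. This solution is periodic on a circuit. The function*
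$$\mathcal L=2g(z+\rho\dot z)+\tfrac49\mu\rho V^3+\tfrac13V^2-\tfrac1{18}U^2$$
*satisfies, almost everywhere,*
$$\dot{\mathcal L}\le\rho\,\big(\Lambda_\sigma V^4-|\mathbf e|^2-\delta\big).\tag{9}$$

The right-hand side has a geometric meaning. Suppose $V>0$, let $\rho$ be any positive $C^1$ function, and put $\psi=(\rho V^3)^{1/2}$. The tangential component of $\mathbf e$ is $\frac23V^2\psi'/\psi$, and its normal part has norm $\kappa V^2$. Since $ds=V\,dt$,
$$\rho V^4dt=\psi^2ds,\qquad \rho|\mathbf e|^2dt=\big(\tfrac49\psi'^2+\kappa^2\psi^2\big)ds.\tag{10}$$
This leads us to the lowest periodic eigenvalue
$$\lambda(\mathcal C)=\min_{\psi\ne0}\frac{\oint(\frac49\psi'^2+\kappa^2\psi^2)\,ds}{\oint\psi^2ds}.\tag{11}$$
Its eigenfunction is positive, so $\lambda$ does not change when $\mathcal C$ is traversed several times.

#### 3.3.2 Slow circuits

Conversely, suitable test functions in (11) produce circuits.

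**Proposition 4.** *Let $\mathcal C$ be a horizontal closed curve, possibly traversed several times. Suppose that a smooth function $\psi_0\ge0$ on $\mathcal C$ vanishes on an arc and satisfies*
$$Q(\psi_0):=\oint\big(\tfrac49\psi_0'^2+(\kappa^2-\Lambda_0)\psi_0^2\big)ds<0.$$
*Then there are a smooth periodic motion $\mathbf x$ that traverses $\mathcal C$ once per period at positive speed, a smooth function $\zeta$ of the same period, and a number $\nu>0$ with the following property. For all small $\varepsilon>0$,*
$$\mathbf p(t)=\mathbf x(\varepsilon t)-\varepsilon^2\zeta(\varepsilon t)\,\mathbf k_0\tag{12}$$
*is a regular circuit, and $(T/m)^2=g^2-\nu\varepsilon^4+O(\varepsilon^6)$ uniformly in time.*

On these circuits the thrust axis is nearly vertical, and the attack angle is close to $\pi/2$.

#### 3.3.3 Main results

**Theorem 1 (Sustained flight).** *Assume H1–H3. If $3c_1\le c_0$, every flight satisfies $\limsup_{t\to\infty}z(t)/t<0$. If $3c_1>c_0$, regular $\tau$-circuits exist for all $\tau<1$ close enough to one.*

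When $c_0/3<c_1\le c_0/2$, the vehicle can therefore stay aloft with less thrust than weight, although all its trim flights descend.

**Theorem 2 (Accessible paths).** *Assume H1–H3, and let $\mathcal C$ be a closed curve.*

1. *If a $\tau$-circuit with nonvanishing speed runs along $\mathcal C$, with one or more laps per period, then $\lambda(\mathcal C)\le\Lambda_{\bar\sigma}<\Lambda_0$.*
2. *Let $\mathcal C$ lie in the plane $z=0$. Consider regular circuits with ground track $\mathcal C$, with any number of laps per period and any $\tau<1$, such that $|z|,|z'|,|z''|\le\eta$. If $\lambda(\mathcal C)<\Lambda_0$, they exist for every $\eta>0$. If $\lambda(\mathcal C)>\Lambda_0$, they do not exist for small $\eta$.*

**Theorem 3 (Smallest ball).** *Assume H1–H3 and $3c_1>c_0$. If a $\tau$-flight satisfies $\limsup_{t\to\infty}|\mathbf p(t)-\mathbf p_c|\le r$ for some point $\mathbf p_c$, then*
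$$r^2\Lambda_{\bar\sigma}\ge1,\qquad\text{and in particular}\qquad r>r_*.$$
*Conversely, every ball of radius $r>r_*$ contains a regular $\tau$-circuit for some $\tau<1$.*

**Theorem 4 (Shortest circuit).** *Assume H1–H3 and $3c_1>c_0$. The length $L$ of every $\tau$-circuit, with or without stops, satisfies*
$$L^2\Lambda_{\bar\sigma}\ge(4\pi/3)^2,\qquad\text{and in particular}\qquad L>L_*.$$
*Conversely, the infimum of the lengths of regular circuits, over all $\tau<1$, is $L_*$.*

**Remark.** With $T=mg$ the aircraft can stand still. The least attainable position error thus jumps from $0$ to at least $r_*$ as soon as the thrust bound falls below the weight. No feedback can reduce this error, even if it is time-varying or discontinuous.

### 3.4 Application to particular curves

#### 3.4.1 Straight segment

Suppose that $3c_1>c_0$ and that a horizontal closed curve contains a straight part of length $\ell>L_*/2$. The function equal to $\sin(\pi s/\ell)$ on this part and to zero elsewhere has quotient $\frac49\pi^2/\ell^2<\Lambda_0$ in (11). After a small smoothing it satisfies the hypotheses of Proposition 4. The curve can therefore be followed with one lap per period, however sharp its turns are.

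Thin stadium-shaped curves of this kind have lengths arbitrarily close to $L_*$. The aircraft swings back and forth and almost stops at each end. When level circuits exist at all, Proposition 2 gives the comparison
$$\frac{L_*}{2\pi r_{\rm trim}}=\sqrt{\frac{4c_1^2-c_0^2}{9c_1^2-c_0^2}}<\frac23.$$

#### 3.4.2 Circle

A circle of radius $r$ has $\lambda=1/r^2$. A horizontal circle can thus be followed in the sense of Theorem 2 when $r>r_*$. At constant altitude the condition is $r>r_{\rm trim}$, and $r_{\rm trim}>r_*$.

The two extremal problems have different solutions. The critical segment has length $\frac{2\pi}3r_*\approx2.09\,r_*$, so it just fails to fit into the critical ball.

## 4. Complementary issues

### 4.1 Stabilization

A regular circuit $\mathbf p_r$ can be tracked with the attitude law of [7], provided that the angular velocity is an input and the acceleration is available. Let $\tilde{\mathbf p}=\mathbf p-\mathbf p_r$ and $\mathbf a^*=\ddot{\mathbf p}_r-k_1\tilde{\mathbf p}-k_2\dot{\tilde{\mathbf p}}$, with $k_1,k_2>0$. Compute $\mathbf W$ and a desired frame from (4) with $\mathbf a^*$ in place of $\mathbf a$, and apply $T=m|\mathbf W|-2c_1Vv_1$.

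The desired frame is well defined near the circuit. There, the law of [7, Proposition 4] makes the angle $\tilde\theta$ between the body frame and the desired frame decay exponentially. By (1) and (3),
$$\ddot{\tilde{\mathbf p}}+k_2\dot{\tilde{\mathbf p}}+k_1\tilde{\mathbf p}=O(\tilde\theta).$$
Tracking is thus locally exponentially stable. For small initial errors the thrust stays in $(0,mg)$.

### 4.2 Stall

The model (1) does not describe stall, but the limiting lower bounds need much less than (1). Suppose only that
$$\mathbf F_a=-c_0V\mathbf v+\mathbf N,\qquad \mathbf N\cdot\boldsymbol\imath=0,\qquad \mathbf N\cdot\mathbf v\le0,\qquad|\mathbf N|\le2c_1V^2.$$
The normal force $\mathbf N$ may be discontinuous or hysteretic. Since $m\mathbf Y=T\boldsymbol\imath+\mathbf N$, Proposition 1 holds with $\sigma=0$. The same proofs give the first part of Theorem 1 and the bounds $r\ge r_*$ and $L\ge L_*$.

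Sharpness is claimed for (1) only. It requires attitude control at low speed and large attack angle, as on a tail-sitter.

### 4.3 Constant wind

All statements hold in a constant wind if positions are measured in the frame that moves with the air. They do not then bound the excursion relative to the ground.

## 5. Numerical values

The controller simulated in [7] uses $m=2$ kg, $c_0=0.006$ and $c_1=0.5$, in SI units. For these values, $r_*\approx2.00$ m and $L_*\approx8.38$ m, while $2\pi r_{\rm trim}\approx12.57$ m.

At a fixed $\tau$, Theorem 3 and Proposition 2 enclose the least confinement radius. The table evaluates their formulas to the nearest centimetre.

| $\tau$ | Lower bound for all flights (m) | Achieved by a steady turn (m) |
|---|---|---|
| $\to1$ | 2.00 | 2.00 |
| 0.99 | 2.29 | 2.31 |
| 0.90 | 3.01 | 3.21 |
| 0.80 | 3.50 | 4.04 |
| 0.60 | 4.28 | 6.15 |

## 6. Concluding remarks

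Under H1–H3 we have found the condition for staying aloft with less thrust than weight. We have also found the limits of the smallest confinement radius and of the shortest circuit as the deficit vanishes. One eigenvalue of the path governs both limits.

The exact optima at a fixed $\tau<1$ remain undetermined, and our bounds lose accuracy as $\tau$ decreases. The construction in Proposition 4 is asymptotic, and we have not estimated how large a deficit it tolerates. Finding the range of $\tau$ in which a swing is shorter than every steady turn is the natural next step.

## Appendix A. Proof of Proposition 1

By H3, $\mathbf v\cdot\mathbf F_a\le-c_0V^3$. Hence $\frac12\frac d{dt}V^2\le2gV-c_0V^3/m$. So $V$ is bounded, and $|\mathbf a|$ is bounded by (3).

By (1)–(3), the body coordinates of $\mathbf a-\mathbf g+\mu V\mathbf v$ are
$$T/m+\sigma bVv_1,\qquad(\mu-c_2/m)Vv_2,\qquad-bVv_3.$$
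H3 gives $-b\le\mu-c_2/m\le\sigma b$. With $y=bVv_1$ it follows that
$$|\mathbf a-\mathbf g+\mu V\mathbf v|^2\le(T/m+\sigma y)^2-y^2+b^2V^4\le\frac{\tau^2g^2}{1-\sigma^2}+b^2V^4,$$
where the last step maximizes over $y$. The left-hand side equals $|\mathbf a+\mu V\mathbf v|^2+2g(\ddot z+\mu V\dot z)+g^2$. This is (7). ∎

## Appendix B. Proof of Proposition 2

*(1).* Write $b=b_{\bar\sigma}$, $\mu=\mu_{\bar\sigma}$ and $\bar c=b+\mu$. Consider a steady horizontal turn with $\kappa^2=\bar c(b-\mu)$. Since $\mathbf a-\mathbf g$ is nonzero and orthogonal to $\mathbf v$, (4) applies, and
$$\mathbf Y\cdot\mathbf W=g^2+(\kappa^2+\mu_0\bar c)V^4=g^2+(1-\bar\sigma)\bar cbV^4,$$
$$|\mathbf W|^2=g^2+(\kappa^2+\bar c^2)V^4=g^2+2\bar cbV^4.$$
Choose $V$ so that $\bar cbV^4=g^2\bar\sigma/(1-\bar\sigma)$. Then $T/m=\mathbf Y\cdot\mathbf W/|\mathbf W|=g\sqrt{1-\bar\sigma^2}=\tau g$.

*(2).* In trim flight $\ddot z=0$ and $\mathbf a\cdot\mathbf v=0$. If $\dot z\ge0$, then (7) with $\sigma=0$ gives $\mu_0^2V^4<b_0^2V^4$, so $c_0<2c_1$. The converse follows from part (1) with $\tau$ close to one.

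*(3).* On a level circuit, (7) with $\sigma=0$ bounds $V$ away from zero. Dividing by $V^4$ gives
$$(V'/V+\mu_0)^2+\kappa^2\le b_0^2-\delta/\max V^4.$$
Both conditions follow, because $V'/V$ has zero mean over a period.

Conversely, assume these conditions. Choose $k\in(0,1)$ so that $V'/V=k\sqrt{b_0^2-\kappa^2}-\mu_0$ defines a positive periodic function $V$. The function $f$ of Appendix D is then $(1-k^2)(b_0^2-\kappa^2)V^4>0$. The expansion (D.1) with $\zeta=0$ gives a regular level circuit.

Finally, Fenchel's inequality states that $\oint\kappa\,ds\ge2\pi$. The function $\sqrt{b_0^2-\kappa^2}$ is concave and decreasing in $\kappa$, so Jensen's inequality gives $\mu_0^2<b_0^2-(2\pi/\ell)^2$. This is the last assertion. ∎

## Appendix C. Proof of Proposition 3

Let $\bar V=\sup V$. Integrating (7) over $[t,t_1]$ gives
$$\delta(t_1-t)\le4g\bar V+(2g\mu\bar V+b^2\bar V^3)\int_t^{t_1}V.$$
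The distance flown therefore grows at least linearly with $t_1-t$, uniformly in $t$. Consequently
$$\rho(t)=\int_t^\infty\exp\Big(-\mu\int_t^{t_1}V\Big)dt_1$$
is bounded above. It is at least $1/(\mu\bar V)$, it solves (8), and it is periodic when $V$ is.

The following identity uses only (8). We have $\dot\rho/\rho=\mu(V-U)$, so
$$\mathbf a+\mu V\mathbf v=\mathbf e+\tfrac\mu3(2V+U)\mathbf v,$$
$$3\rho V\,\mathbf e\cdot\mathbf v=\tfrac d{dt}(\rho V^3),\qquad \mathbf e\cdot\mathbf v=\tfrac12\tfrac d{dt}V^2+\tfrac\mu3(V-U)V^2.$$
Square the first relation, multiply by $\rho$, and use the other two with $\mu\rho U=1$. This yields
$$\rho|\mathbf a+\mu V\mathbf v|^2=\rho|\mathbf e|^2+\tfrac49\mu^2\rho V^4+\tfrac\mu9V^2(6V-U)+\tfrac d{dt}\big(\tfrac49\mu\rho V^3+\tfrac13V^2\big).\tag{C.1}$$

Next, $\dot U=\mu U(U-V)$ gives
$$\mu V^2(6V-U)+U\dot U=5\mu V^3+\mu(V-U)^2(V+U)\ge0.$$
The third term on the right of (C.1) is thus at least $-\frac1{18}\frac d{dt}U^2$. Finally,
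$$\rho(\ddot z+\mu V\dot z)=\tfrac d{dt}(z+\rho\dot z).$$
Multiplying (7) by $\rho$ and inserting these relations gives (9). ∎

## Appendix D. Proof of Proposition 4

Here $b=b_0$ and $\mu=\mu_0$, and $V$ denotes the speed of the motion $\mathbf x$ to be constructed.

*Horizontal motion.* For $\eta>0$ put $\psi=\psi_0+\eta$ and
$$P(s)=\tfrac23\int_0^\infty e^{-2\mu u/3}\,\psi(s+u)^{-2/3}du,\qquad\rho=P^{3/2},\qquad V=\psi^{2/3}P^{-1/2}.$$
These functions are smooth, positive and periodic, and $\rho V^3=\psi^2$. From $P'=\frac23(\mu P-\psi^{-2/3})$ we get $\rho'=\mu\rho-1/V$. Let $\mathbf x$ traverse $\mathcal C$ at speed $V$. Then $\rho$ solves (8) along $\mathbf x$.

Put $f=b^2V^4-|\ddot{\mathbf x}+\mu V\dot{\mathbf x}|^2$. By (C.1) and (10),
$$\oint\rho f\,dt=-Q(\psi)-\tfrac\mu9\oint V^2(6V-U)\,dt\ \ge\ -Q(\psi)-\tfrac{2\mu}3\oint V^2ds.$$
Because $\psi_0$ vanishes on an arc, $\min P\to\infty$ as $\eta\to0$. Hence $V\to0$ uniformly, while $Q(\psi)\to Q(\psi_0)<0$. Fix $\eta$ so small that $\nu:=\oint\rho f\,dt\big/\oint\rho\,dt$ is positive.

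*Vertical motion.* Since $\mu V>0$, the linear equation
$$2g(\dot w+\mu Vw)=f-\nu$$
has a unique periodic solution $w$. Multiply it by $\rho$ and integrate by parts. By (8), $2g\oint w\,dt=\oint\rho(f-\nu)\,dt=0$. Thus $w$ has a periodic primitive $\zeta$.

*Scaling.* Consider (12) for any smooth periodic horizontal motion $\mathbf x$ with positive speed $V$, and any smooth $\zeta$ of the same period. Write $w=\dot\zeta$. The speed of (12) is $\varepsilon V+O(\varepsilon^5)$, and
$$\mathbf Y=-\big(g+\varepsilon^4(\dot w+\mu Vw)\big)\mathbf k_0+\varepsilon^2(\ddot{\mathbf x}+\mu V\dot{\mathbf x})+O(\varepsilon^6),$$
with all functions evaluated at $\varepsilon t$. Hence $\mathbf W=-g\mathbf k_0+O(\varepsilon^2)$. For small $\varepsilon$, (4) applies with $T>0$ and $v_1=O(\varepsilon^3)$. By (5),
$$(T/m)^2=g^2+\varepsilon^4\big(2g(\dot w+\mu Vw)-f\big)+O(\varepsilon^6).\tag{D.1}$$
With the choices above, the coefficient of $\varepsilon^4$ is $-\nu$. ∎

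## Appendix E. Proofs of Theorems 1 and 2

*Theorem 1.* If $3c_1\le c_0$, then $\Lambda_0\le0$, and (9) with $\sigma=0$ gives $\dot{\mathcal L}\le-\delta\inf\rho<0$. Since $\mathcal L-2gz$ is bounded, the first assertion follows. If $3c_1>c_0$, Section 3.4.1 provides a regular circuit. It remains admissible for every larger $\tau$.

*Theorem 2, part (1).* Integrating (9) over one period of a $\tau$-circuit gives
$$\oint\rho|\mathbf e|^2dt<\Lambda_\sigma\oint\rho V^4dt\qquad(0\le\sigma<\bar\sigma).\tag{E.1}$$
By (10), $\lambda(\mathcal C)<\Lambda_\sigma$. Let $\sigma$ tend to $\bar\sigma$.

*Theorem 2, part (2).* Suppose $\lambda(\mathcal C)<\Lambda_0$. Let $\psi_1>0$ be the eigenfunction, with unit $L^2$ norm on one lap. On $N$ laps, modify $\psi_1$ inside the first lap so that it stays smooth and nonnegative and vanishes on an arc. Use the same modification for all $N$. The resulting function $\psi_0$ has
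$$Q(\psi_0)=(N-1)\big(\lambda(\mathcal C)-\Lambda_0\big)+\text{const},$$
which is negative for large $N$. Apply Proposition 4. As a function of $s$, the altitude in (12) is $\varepsilon^2$ times a fixed smooth function. The bounds on $z$, $z'$ and $z''$ therefore hold for small $\varepsilon$.

Suppose now $\lambda(\mathcal C)>\Lambda_0$. A curve over $\mathcal C$ with $|z'|,|z''|\le\eta$ has length element $(1+O(\eta^2))\,ds$ and curvature $\kappa+O(\eta)$, uniformly in the number of laps. By (11), its eigenvalue is at least $\lambda(\mathcal C)-O(\eta)$. For small $\eta$, part (1) excludes a regular circuit along it. ∎

## Appendix F. Proof of Theorem 3

**Lemma 1.** *For every $r>0$ there is a smooth function $\Phi(\mathbf x,\mathbf v)$, defined for $|\mathbf x|<r$ and homogeneous of degree three in $\mathbf v$, such that*
$$2\,\mathbf v\cdot\nabla_{\mathbf x}\Phi\ge|\mathbf v|^4/r^2+|\nabla_{\mathbf v}\Phi|^2.\tag{F.1}$$

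**Proof.** If $\Phi$ works for the unit ball, then $r^{-1}\Phi(\mathbf x/r,\mathbf v)$ works for radius $r$. So let $r=1$. Put $R=|\mathbf x|^2$, $q=\sqrt{1-R}$ and $h(u)=\frac13\tan\frac{3u}2$. Define
$$A=\frac1{1+q},\qquad B=\frac1R\Big(\frac{h(\sqrt R)}{\sqrt R}-A\Big),\qquad\Phi=A\,(\mathbf x\cdot\mathbf v)|\mathbf v|^2+B\,(\mathbf x\cdot\mathbf v)^3.$$
Both $A$ and $h(\sqrt R)/\sqrt R$ are analytic in $R\in[0,1)$, because $3/2<\pi/2$. Both equal $\frac12$ at $R=0$. Hence $B$ is analytic too.

By homogeneity and continuity we may assume $|\mathbf v|=1$ and $R>0$. Let $X=(\mathbf x\cdot\mathbf v)^2\in[0,R]$. With subscripts denoting derivatives,
$$\mathbf v\cdot\nabla_{\mathbf x}\Phi=A+(2A_R+3B)X+2B_RX^2,$$
$$\nabla_{\mathbf v}\Phi=(A+3BX)\mathbf x+2A(\mathbf x\cdot\mathbf v)\mathbf v,$$
$$|\nabla_{\mathbf v}\Phi|^2=RA^2+(6RAB+8A^2)X+(9RB^2+12AB)X^2.$$
The left side of (F.1) minus the right side is thus a polynomial $E(X)$ of degree at most two.

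Since $RA=1-q$, we have $E(0)=2A-1-RA^2=0$. At $\mathbf x=u\mathbf v$ we have $\Phi=h(u)$ and $\nabla_{\mathbf v}\Phi=3h(u)\mathbf v$, so $E(R)=2h_u-1-9h^2=0$. Therefore $E(X)=CX(1-X/R)$. Using $A_R=A^2/(2q)$, the linear coefficient is
$$C=4A_R+6B-6RAB-8A^2=6qB-2A^2(4-1/q).$$

It remains to show that $C\ge0$. By the definition of $B$, this is equivalent to
$$\frac{\tan(\frac32\sqrt R)}{\sqrt R}\ge\frac{5q-1-q^2}{q^2(1+q)}.$$
The inequality $0<u\cot u\le1-u^2/3$ on $(0,\pi/2)$ shows that the left side is at least $6/(1+3q^2)$. Finally,
$$6q^2(1+q)-(1+3q^2)(5q-1-q^2)=(1-q)^2(3q^2-3q+1)\ge0.\qquad\square$$

Consider now a flight as in Theorem 3. Take $r_1>r$ and $0\le\sigma<\bar\sigma$. Let $\Phi$ be the function of Lemma 1 for the radius $r_1$, evaluated at $(\mathbf p-\mathbf p_c,\mathbf v)$. For large $t$ it is defined and bounded. Euler's identity $3\Phi=\mathbf v\cdot\nabla_{\mathbf v}\Phi$ and (F.1) give
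$$\tfrac d{dt}(2\rho\Phi)=2\rho\,(\mathbf v\cdot\nabla_{\mathbf x}\Phi+\mathbf e\cdot\nabla_{\mathbf v}\Phi)\ge\rho\,\big(V^4/r_1^2-|\mathbf e|^2\big).$$
Subtracting this from (9) yields
$$\tfrac d{dt}(\mathcal L-2\rho\Phi)\le\rho\,\big((\Lambda_\sigma-r_1^{-2})V^4-\delta\big).$$
The function $\mathcal L-2\rho\Phi$ is bounded and $\inf\rho>0$. Hence $r_1^2\Lambda_\sigma>1$. Let $r_1\to r$ and $\sigma\to\bar\sigma$ to obtain $r^2\Lambda_{\bar\sigma}\ge1$. Since $\Lambda_{\bar\sigma}<\Lambda_0$, we get $r>r_*$.

For the converse, apply Theorem 2(2) to a horizontal circle that is concentric with the ball and has a radius in $(r_*,r)$. ∎

## Appendix G. Proof of Theorem 4

**Lemma 2.** *A closed curve of length $\ell$ satisfies $\lambda(\mathcal C)\ge\frac49(2\pi/\ell)^2$.*

Theorem 1.1 of [12] states that the lowest periodic eigenvalue of $-d^2/ds^2+\kappa^2$ on a closed curve in $\mathbb R^n$ is at least $(2\pi/\ell)^2$. This implies the lemma. The following argument is independent of that theorem.

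**Proof.** Scale to $\ell=2\pi$ and suppose $\lambda<\frac49$. Let $\psi>0$ be the eigenfunction, with its maximum $\psi(0)=1$ at $s=0$. Put
$$\phi(s)=\int_0^s\sqrt{\tfrac94\kappa^2+1-\tfrac94\lambda}\,,\qquad\theta=\min(\pi,2\phi/3).$$
Then $\psi_{ss}+\psi=\phi_s^2\psi$. The angle between the unit tangents $\mathbf u(s)$ and $\mathbf u(0)$ is at most $\theta(s)$, and it is strictly smaller for small $s>0$. We shall prove
$$\int_0^\pi\cos\theta\,ds\ge0.\tag{G.1}$$
This gives $\int_0^\pi\mathbf u(s)\cdot\mathbf u(0)\,ds>0$. Reversing the orientation gives the same inequality on $[-\pi,0]$. Together they contradict $\oint\mathbf u\,ds=\mathbf 0$.

*Change of variables.* For $0<s<\pi$ put $x=-\cot s$ and $y=\psi/\sin s$. For the rest of this proof a prime denotes $d/dx$. Then
$$y'=\psi_s\sin s-\psi\cos s,\qquad y''=\phi'^2y.$$
Thus $y'$ increases strictly from $-1$ to $\psi(\pi)\le1$.

*An integral estimate.* Let $D$ and $K$ be continuous functions of $\phi\in[0,\phi_1]$, with $D$ piecewise $C^1$. Assume that
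$$D=1+O(\phi^2),\qquad D(\phi_1)\le-\tfrac12,\qquad\max(D,0)^2+D_\phi^2\le K\le1.$$
We claim that, if $\phi$ reaches $\phi_1$ at $x=x_1$, then
$$\int_{-\infty}^{x_1}(1-K)\,dx\le x_1.\tag{G.2}$$
Set $M=y(y'+2D)$. Expanding at $s=0$ gives $M+x\to0$ as $x\to-\infty$. Also $M(x_1)<0$, so $M$ has a first zero $x_0<x_1$. For $x<x_0$,
$$M'=y'(y'+2D)+(y\phi'+D_\phi)^2-D_\phi^2\ge-K.$$
Indeed, the first term is always at least $-D^2$, and it is positive when $D<0<M$. Hence $\int_{-X}^{x_1}K\,dx\ge M(-X)=X+o(1)$ as $X\to\infty$. This is (G.2).

*First choice.* Take $D=\cos\phi$, $K=1$ and $\phi_1=2\pi/3$. By (G.2), $\phi$ cannot reach $2\pi/3$ at a negative $x$. Thus $\theta\le4\pi/9$ for $x\le0$.

*Second choice.* Take $K=\cos^2(\phi/3)=(1+\cos\theta)/2$, $\phi_1=5\pi/6$, and
$$D=\begin{cases}\cos(\phi/3)\cos(5\phi/6),&\phi\le3\pi/5,\\[2pt]3\big(\sin(\pi/5)-\sin(\phi/3)\big),&\phi\ge3\pi/5.\end{cases}$$
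On the first interval, convexity of the tangent gives $2\tan(\phi/3)\le\tan(5\phi/6)$. Therefore $|D_\phi|\le\cos(\phi/3)\sin(5\phi/6)$ and $D^2+D_\phi^2\le K$. On the second interval, $D\le0$ and $D_\phi^2=K$. Finally, $D(\phi_1)=3(\sin36^\circ-\sin50^\circ)<-0.53$. So (G.2) applies.

*Conclusion.* For $X>0$ let $G(X)=\int_{-X}^X\cos\theta\,dx$. If $\phi\le5\pi/6$ at $x=X$, then
$$G(X)\ge X\big(\cos\tfrac{4\pi}9+\cos\tfrac{5\pi}9\big)=0.$$
Otherwise the second choice has $0\le x_1<X$, and (G.2) gives
$$\int_{-X}^X\frac{1-\cos\theta}2\,dx\le x_1+(X-x_1)=X.$$
Again $G(X)\ge0$. Since $ds=dx/(1+x^2)$, the integral in (G.1) equals $\int_0^\infty2X(1+X^2)^{-2}G(X)\,dX$, which is nonnegative. $\square$

By Lemma 2 and (10), a smooth periodic motion of length $L$ with nonvanishing speed satisfies
$$\oint\rho\,\Big|\mathbf a+\frac{\dot\rho}{3\rho}\mathbf v\Big|^2dt\ge\Big(\frac{4\pi}{3L}\Big)^2\oint\rho V^4dt\tag{G.3}$$
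for every positive $C^1$ function $\rho$ of the same period.

We extend (G.3) to an arbitrary circuit. By Proposition 1, its velocity is Lipschitz and not identically zero. For fixed $\rho$, both sides of (G.3) are continuous in $\mathbf v$ for the $H^1$ norm. It is therefore enough to approximate $\mathbf v$ by smooth periodic velocities that have zero mean and never vanish.

First mollify $\mathbf v$. Choose a closed interval $I$ on which the result does not vanish, and a smooth periodic function $\chi$ of zero mean that equals one outside $I$. The range of the mollified velocity has measure zero, so there are arbitrarily small vectors $\mathbf n$ outside it. For small such $\mathbf n$, the velocity $\mathbf v-\chi\mathbf n$ has zero mean and never vanishes.

Combining (G.3) with (E.1) gives $L^2\Lambda_\sigma>(4\pi/3)^2$ for $0\le\sigma<\bar\sigma$. Let $\sigma\to\bar\sigma$ to obtain the lower bound. Since $\Lambda_{\bar\sigma}<\Lambda_0$, we get $L>L_*$.

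Conversely, Section 3.4.1 gives horizontal curves that satisfy Proposition 4 with one lap and have lengths arbitrarily close to $L_*$. The length of the circuit (12) tends to that of its ground track as $\varepsilon\to0$. ∎
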